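# The Goh condition for abnormal minimizers needs more than √2 derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimizer of a smooth control-affine problem has either a normal multiplier or an abnormal multiplier satisfying the Goh condition. This alternative is meaningful for $C^1$ vector fields, but its classical proofs use second derivatives. We show that it holds for vector fields of Hölder class $C^r$ if and only if $r>\sqrt2$. The costs need only be Lipschitz in the state. For $r\le\sqrt2$ we prove a weaker alternative, in which normality is replaced by a regularity property, and we show that this property is exactly the right one. As a consequence we find the optimal regularity of length minimizers for sub-Riemannian frames of step two and class $C^r$: it is $C^{r+1}$ when $\sqrt2<r<2$, and $C^{1/(2-r)}$ when $1<r\le\sqrt2$. For Lipschitz frames of step two, in the sense of set-valued Lie brackets, minimizers can have a dense set of corners.

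## 1. Introduction

### 1.1. The problem and the main result

This paper deals with the optimal control problem

$$
(P)\qquad\begin{cases}\displaystyle \text{minimize } J(u):=\Psi(x(T))+\int_0^TL(x,u)\,dt,\\[2mm] \displaystyle \dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x(0)=\hat x,\quad x(T)\in\mathfrak T .\end{cases}
$$

A *process* $(u,x)$ consists of a control $u\in L^\infty([0,T],\mathbb R^m)$ and its trajectory in $\mathbb R^n$. It is *feasible* if $x(T)$ lies in the target $\mathfrak T$.

The Maximum Principle attaches to a minimizer $(\bar u,\bar x)$ an adjoint path $p$ and a cost multiplier $\lambda\in\{0,1\}$. In the *abnormal* case $\lambda=0$ the cost disappears from the necessary conditions. For smooth data, the basic remedy is an alternative that goes back to Agrachev and Sarychev [3, 4] (see also [2, Ch. 20] and [1, §5]):

**(NG)** *A minimizer has either a normal multiplier, or an abnormal multiplier satisfying the condition of Goh* [12],
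$$
p(t)\cdot[g_i,g_j](\bar x(t))=0\qquad\text{for all } i,j \text{ and all } t\in[0,T]. \tag{1.1}
$$

Here $[X,Y]=DY\cdot X-DX\cdot Y$. This alternative is the reason why sub-Riemannian geodesics are smooth in step two.

Angrisani and Rampazzo [5, 6] asked what becomes of the Goh condition for nonsmooth vector fields. They proposed to replace the bracket by the set-valued bracket of Rampazzo and Sussmann [18], which is defined for Lipschitz fields. The problem in [6] has no running cost, and (NG) is not addressed there. Earlier, Aronna, Motta and Rampazzo [7] had obtained bracket conditions for impulsive problems under the sole requirement that the brackets be continuous. They asked about weaker regularity, and also about strictly abnormal minimizers.

These works suggest that a bracket condition should hold as soon as its brackets can be defined. For (NG) this would mean one derivative. The classical proofs of (NG), however, rest on the Hessian of the end-point map and use two. Even the abstract theory of abnormal extrema in [14] requires a Lipschitz derivative. So we ask:

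*How many derivatives of $f,g_1,\dots,g_m$ does (NG) need?*

We prove that **(NG) holds for vector fields of class $C^r$ if and only if $r>\sqrt2$** (Theorem 2.3). To our knowledge, neither direction was known for any $r\in(1,2)$. In the counterexample the $g_i$ are polynomial and their bracket is constant, so no generalized notion of bracket can restore the statement.

The exponent arises as follows. A variation of size $\varepsilon$ that lowers the cost to first order misses the target by $\varepsilon^r$. A loop of radius $\rho$ moves the end-point by $\rho^2$ along a bracket, and costs $\rho^2/\tau$ if it is run in time $\tau$. Meanwhile the Taylor remainder of the fields moves the end-point by $\rho^r\tau$. The loop is therefore useful only if $\tau\lesssim\rho^{2-r}$, and then it costs $\rho^r$. With $\rho^2=\varepsilon^r$, the repair costs $\varepsilon^{r^2/2}$. This is $o(\varepsilon)$ exactly when $r^2>2$.

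Below the threshold, the same construction shows that a minimizer with no abnormal Goh multiplier has $L_u(\bar x,\bar u)$ in an explicit function class $\mathcal X_r$ (Theorem 2.5). Conversely, for $1<r\le\sqrt2$, every unit vector function in $\mathcal X_r$ occurs locally as the control of a sub-Riemannian length minimizer in step two (Corollary 2.8). For frames of step two the outcome is the following, with optimal exponents.

| Frame | Are all minimizers normal? | Regularity of minimizers |
|---|---|---|
| $C^r$, $\sqrt2<r<2$ | yes | $C^{r+1}$ |
| $C^r$, $1<r\le\sqrt2$ | no | $C^{1/(2-r)}$ |
| Lipschitz | no | corners occur |

For smooth frames, corners are never minimizing [13], and the nonsmooth minimizers of [9, 8] live in higher step.

Three earlier ideas enter the proofs. Trigonometric loops subject to finitely many linear conditions come from the index arguments of [3, 2]. Measuring the regularity of a control by a dual interpolation inequality is the method of Lokutsievskiy and Zelikin [16]. The sign-definite term in our examples is modelled on the quadratic term in the abnormal minimizers of Montgomery [17] and Liu–Sussmann [15]. No result of [5, 6] is used.

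### 1.2. Organization of the paper

Section 2 contains the statements and the counterexample at $r=\sqrt2$. Section 3 collects the properties of $\mathcal X_r$. The necessary conditions are proved in Section 4, and the sub-Riemannian results in Section 5. Section 6 determines the threshold for running costs that are less regular in the control.

## 2. The main results

For non-integer $r>1$, a map is of class $C^r$ if its derivatives of order $\lfloor r\rfloor$ are locally Hölder continuous with exponent $r-\lfloor r\rfloor$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\partial^C$ for Clarke's generalized gradient [10]. Our hypotheses are:

- **(H1)** $f,g_1,\dots,g_m$ are of class $C^r$, with $1<r<2$.
- **(H2)** $\Psi$ and $L$ are locally Lipschitz, $L$ is differentiable in $u$, and $L_u$ is locally Lipschitz in $(x,u)$.
- **(H3)** $\mathfrak T$ is a convex polyhedron, for instance a point.

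**Definition 2.1.** A feasible process $(\bar u,\bar x)$ is a *weak local minimizer* if $J(\bar u)\le J(u)$ for all feasible processes with $\|u-\bar u\|_\infty$ sufficiently small.

Local $L^1$ minimizers are weak local minimizers. This remains true under a constraint $u\in U$, provided $\bar u$ ranges in a compact subset of the interior of $U$.

Set $H(x,p,\lambda,u):=p\cdot\big(f(x)+\sum_i g_i(x)u_i\big)-\lambda L(x,u)$, and let $\mathcal N$ be the normal cone to $\mathfrak T$ at $\bar x(T)$.

**Definition 2.2.** A *multiplier* for $(\bar u,\bar x)$ is a pair $(p,\lambda)$, with $p$ absolutely continuous and $\lambda\in\{0,1\}$, such that:

- **i)** (Non-triviality) $(p,\lambda)\ne0$.
- **ii)** (Adjoint inclusion) $-\dot p\in\partial_x^CH(\bar x,p,\lambda,\bar u)$ a.e.
- **iii)** (Transversality) $-p(T)\in\lambda\,\partial^C\Psi(\bar x(T))+\mathcal N$.
- **iv)** (Stationarity) $p\cdot g_i(\bar x)=\lambda L_{u_i}(\bar x,\bar u)$ a.e., for $i=1,\dots,m$.

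It is *normal* if $\lambda=1$. It is an *abnormal Goh multiplier* if $\lambda=0$ and (1.1) holds.

If $\lambda=0$, or if $L$ is convex in $u$, condition iv) says that $\bar u(t)$ maximizes $H$.

**Theorem 2.3 (The threshold).**

- **a)** *Assume (H1)–(H3) with $r>\sqrt2$. Then every weak local minimizer has a normal multiplier or an abnormal Goh multiplier.*
- **b)** *This is false for $r=\sqrt2$, and hence for every smaller $r$. It fails even for a unique global minimizer, with $L$ and the $g_i$ polynomial and $\mathfrak T$ a point.*

To describe what survives below the threshold we need a function class. A *test function* on a compact interval $I$ is a vector-valued Lipschitz map that vanishes at both ends of $I$.

**Definition 2.4.** For $1\le r\le\sqrt2$ and $h\in L^\infty(I)$ set
$$
S_r(\varphi):=\|\dot\varphi\|_2^2+\|\varphi\|_r^{r^2/2},\qquad N_r(h):=\sup_{\varphi\neq0}\frac{\left|\int_Ih\cdot\dot\varphi\,dt\right|}{S_r(\varphi)},\qquad \beta:=\frac{r-1}{2-r},
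$$
the supremum being over test functions. We write $h\in\mathcal X_r$ if $N_r(h)<\infty$.

**Theorem 2.5 (Below the threshold).** *Assume (H1)–(H3) with $r\le\sqrt2$. If a weak local minimizer has no abnormal Goh multiplier, then $L_u(\bar x,\bar u)\in\mathcal X_r$. In particular, this function agrees a.e. with a $\beta$-Hölder function.*

### 2.1. A simple example

We prove Theorem 2.3 b). Let $r=\sqrt2$ and consider the problem
$$
\text{minimize }\int_0^1\big(2|u|^2-x_1\big)dt,\qquad \dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=x_1u_2+|x_1|^r,\qquad x(0)=x(1)=0 .
$$
For a feasible process put $E=\|u\|_2^2$, $P=\|x_1\|_r^r$ and $\mu=\|x_1\|_\infty$. The constraint $x_3(1)=0$ gives
$$
P=-\int_0^1x_1u_2\,dt\le(\mu^{2-r}PE)^{1/2},
$$
so $P\le\mu^{2-r}E$. Since $x_1$ vanishes at both ends,
$$
2\mu^{1+r/2}\le\Big(1+\frac r2\Big)\int_0^1|x_1|^{r/2}|u_1|\,dt\le2(PE)^{1/2}.
$$
Hence $\mu^{2+r}\le PE\le\mu^{2-r}E^2$, which yields $\mu\le E^{1/r}$ and $P\le E^{2/r}$. Therefore
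$$
\int_0^1x_1\,dt\le P^{1/r}\le E^{2/r^2}=E .
$$
So $J(u)\ge\|u\|_2^2$, and $\bar u=0$ is the unique global minimizer.

For any multiplier, stationarity gives $p_1=p_2=0$, and the adjoint equation gives $\dot p_1=-\lambda$ and $\dot p_3=0$. Thus $\lambda=0$ and $p_3\ne0$. Since $[g_1,g_2]=\partial/\partial x_3$, condition (1.1) fails at every time. ∎

### 2.2. Frames of step two

Let $f=0$. In statements about frames, the value $r=1$ stands for *locally Lipschitz*.

The set-valued bracket $[X,Y]_{\rm set}(x)$ is the convex hull of the limits of $[X,Y](x_k)$ along sequences $x_k\to x$ of common differentiability points. We say that $g_1,\dots,g_m$ is a *frame of step two* if, for every $x$ and every choice of $v_{ij}\in[g_i,g_j]_{\rm set}(x)$, the vectors $g_i(x)$ and $v_{ij}$ span $\mathbb R^n$. For $r>1$ this is the usual condition.

Let $d(x,x')$ be the infimum of $\int|u|\,dt$ over the processes joining $x$ to $x'$. For a frame of step two, the Rashevskii–Chow theorem of [18] (see [11, Theorem 1.3]) gives, for each $x$, a constant $C$ such that
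$$
d(x,x')\le C|x-x'|^{1/2}\qquad\text{for } x' \text{ near } x. \tag{2.1}
$$
In particular $d$ is finite and continuous.

A *length minimizer* is a process on $[0,T]$ with $|\bar u|=1$ a.e. and $T=d(\bar x(0),\bar x(T))$. By the Cauchy–Schwarz inequality it solves $(P)$ with $L=|u|^2/2$, $\Psi=0$ and $\mathfrak T=\{\bar x(T)\}$.

**Theorem 2.6.** *Consider a frame of step two and class $C^r$.*

- **i)** *If $\sqrt2<r<2$, every length minimizer has a normal multiplier, and $\bar x\in C^{r+1}$.*
- **ii)** *If $1\le r\le\sqrt2$, every length minimizer has $\bar u\in\mathcal X_r$. If moreover $r>1$, then $\bar x\in C^{1/(2-r)}$.*
- **iii)** *If $1<r<2$ and the $d$-balls are bounded in $\mathbb R^n$, then $d^2$ is locally Hölder continuous with exponent $r/2$.*

**Theorem 2.7 (Realization).** *Let $1\le r\le\sqrt2$ and $k\geq1$. There is $c_0>0$ with the following property. Let $u=(u_0,u_\perp):[0,1]\to\mathbb R\times\mathbb R^k$ be measurable, with*
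$$
|u|=1,\qquad u_0>0,\qquad \|u_\perp\|_\infty+N_r(u_\perp)\le c_0 .
$$
*Then there is a frame of step two and class $C^r$, made of $k+2$ pointwise independent fields on $\mathbb R^{k+3}$, for which $(u,0)$ is the control of the unique length minimizer between two points.*

**Corollary 2.8.**

- **a)** *For each $r\in(1,\sqrt2]$, some frame of step two and class $C^r$ on $\mathbb R^4$ has a length minimizer with no normal multiplier. Some Lipschitz frame of step two on $\mathbb R^4$ has a length minimizer with a dense set of corners.*
- **b)** *None of the exponents $r+1$, $1/(2-r)$, $r/2$ in Theorem 2.6 can be increased.*
- **c)** *Let $1<r\le\sqrt2$. A unit vector function $u$ belongs to $\mathcal X_r$ near $t_0$ if and only if, near $t_0$, $(u,0)$ is the control of a length minimizer for some frame of step two and class $C^r$.*

## 3. Interpolation and the class $\mathcal X_r$

From now on $C$ denotes constants that may change from line to line.

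**Lemma 3.1.** *Let $1\le r<2$, and let $\xi$ be Lipschitz on $[0,\ell]$ with $\xi(0)=0$. Then*
$$
\|\xi\|_\infty^{2+r}\le4\|\xi\|_r^r\,\|\dot\xi\|_2^2,\qquad \|\xi\|_2^2\le\|\xi\|_\infty^{2-r}\|\xi\|_r^r .
$$

*Proof.* For the first inequality, integrate the derivative of $|\xi|^{1+r/2}$ and apply the Cauchy–Schwarz inequality. The second is immediate. ∎

The next lemma is the Calderón–Zygmund decomposition.

**Lemma 3.2.** *Let $\delta>0$ and $0\le\psi\in L^2([0,\ell])$, with $\|\psi\|_2^2\le\delta^2\ell$. There are disjoint open intervals $I_j$, with union $B$, such that*
$$
\psi\le\delta\ \text{ a.e. outside } B,\qquad \int_{I_j}\psi\le2\delta|I_j|,\qquad |B|\le\delta^{-2}\|\psi\|_2^2 .
$$

*Proof.* The mean of $\psi$ on $[0,\ell]$ is at most $\delta$. Take the maximal dyadic subintervals on which the mean exceeds $\delta$. The three claims follow from Lebesgue's theorem, maximality, and the Cauchy–Schwarz inequality, respectively. ∎

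Given such intervals and a Lipschitz map $\varphi$, we denote by $\tilde\varphi$ the continuous map that equals $\varphi$ outside $B$ and is affine on each $I_j$. Its derivative is $\dot\varphi$ a.e. outside $B$, and is the mean of $\dot\varphi$ on each $I_j$.

**Lemma 3.3.** *Let $1\le r\le\sqrt2$ and $h\in L^\infty(I)$.*

- **a)** *Suppose that, for some $\delta>0$, one has $|\int h\cdot\dot\varphi|\le CS_r(\varphi)$ for all test functions with $\|\dot\varphi\|_\infty\le2\delta$. Then $h\in\mathcal X_r$.*
- **b)** *Let $[t_0,t_0+\ell]\subset I$ and $h_\ell(t):=h(t_0+\ell t)$ on $[0,1]$. Then $N_r(h_\ell)\le\ell^\beta N_r(h)$. If $r>1$, every element of $\mathcal X_r$ agrees a.e. with a $\beta$-Hölder function.*
- **c)** *Functions of bounded variation belong to $\mathcal X_1$. For $1<r<\sqrt2$, the function $\operatorname{sgn}(t)|t|^\beta$ belongs to $\mathcal X_r$. Finally, $\mathcal X_{\sqrt2}=W^{1,2+\sqrt2}$.*

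*Proof.* a) Let $\varphi$ be any test function and $E=\|\dot\varphi\|_2^2$. If $E\ge\min\{1,\delta^2|I|\}$, then $|\int h\cdot\dot\varphi|\le CE^{1/2}\le CE$.

Otherwise apply Lemma 3.2 to $\psi=|\dot\varphi|$. Then $\|\dot{\tilde\varphi}\|_\infty\le2\delta$, $\|\dot{\tilde\varphi}\|_2^2\le E$, and
$$
\|\varphi-\tilde\varphi\|_\infty\le\|\dot\varphi-\dot{\tilde\varphi}\|_1\le4\delta|B|\le CE .
$$
Since $\varphi-\tilde\varphi$ vanishes outside $B$, we get $\|\varphi-\tilde\varphi\|_r^r\le CE^{1+r}\le CE^{2/r}$. Hence $S_r(\tilde\varphi)\le CS_r(\varphi)$, and
$$
\Big|\int h\cdot\dot\varphi\Big|\le CS_r(\tilde\varphi)+CE\le CS_r(\varphi).
$$

b) Given a test function $\varphi$ on $[0,1]$, let $\varphi^\ell(t)=\ell^{1/(2-r)}\varphi((t-t_0)/\ell)$, extended by zero. Then
$$
\int h\cdot\dot\varphi^\ell=\ell^{1/(2-r)}\int h_\ell\cdot\dot\varphi,\qquad S_r(\varphi^\ell)=\ell^{r/(2-r)}S_r(\varphi),
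$$
which proves the first claim.

Let $\bar h$ be the mean of $h_\ell$, and let $\mathbf n=(h_\ell-\bar h)/|h_\ell-\bar h|$, with $\mathbf n=0$ where $h_\ell=\bar h$. The test function with $\dot\varphi=\mathbf n-\int_0^1\mathbf n$ has $S_r(\varphi)\le2$. So $\int_0^1|h_\ell-\bar h|\le2\ell^\beta N_r(h)$, and Campanato's criterion gives the Hölder continuity.

c) Write $S_r(\varphi)=\sigma^r$. Then $\|\varphi\|_r\le\sigma^{2/r}$, and $\|\varphi\|_\infty\le2\sigma$ by Lemma 3.1. For $r=1$, integration by parts gives $|\int h\cdot\dot\varphi|\le2\sigma\operatorname{Var}(h)$.

For $1<r<\sqrt2$ we have $\beta<1/r$. Integrate by parts, split the integral at $|t|=\ell:=\sigma^{2-r}$, and use Hölder's inequality on the outer part:
$$
\int\beta|t|^{\beta-1}|\varphi|\,dt\le4\ell^\beta\sigma+C\ell^{\beta-1/r}\sigma^{2/r}\le C\sigma^r .
$$

For $r=\sqrt2$, replace $\varphi$ by $\varepsilon\varphi$ and let $\varepsilon\to0$. This shows that $h\in\mathcal X_r$ if and only if $|\int h\cdot\dot\varphi|\le C\|\varphi\|_{\sqrt2}$ for all test functions. The conjugate exponent of $\sqrt2$ is $2+\sqrt2$. ∎

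## 4. Proof of Theorems 2.3 a) and 2.5

The argument has four steps.

1. We expand the end-point map, measuring variations with a gauge adapted to $C^r$ fields.
2. We construct loops that produce a bracket and have no first-order effect on the end-point.
3. We combine these loops, using Brouwer's theorem, to correct an end-point error $\sigma^2$ at a cost $\sigma^r$.
4. We deduce one variational inequality, from which both theorems follow.

In Subsections 4.1–4.3, $(\bar u,\bar x)$ is any feasible process, optimal or not.

### 4.1. Expansion of the end-point map

Put
$$
A(t)=Df(\bar x)+\sum_i\bar u_iDg_i(\bar x),\qquad G(t)=\big(g_1(\bar x),\dots,g_m(\bar x)\big),\qquad h(t)=L_u(\bar x,\bar u).
$$
Let $R$ solve $\dot R=-RA$ with $R(T)=\mathrm{Id}$. For $v\in L^\infty$, let $x_v$ be the trajectory of $\bar u+v$, and let $\xi_v$ solve
$$
\dot\xi_v=A\xi_v+Gv,\qquad \xi_v(0)=0 .
$$
Thus $\xi_v(T)=\int_0^TRGv\,dt$. Define a gauge and a bilinear map by
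$$
[v]:=\max\big\{\|v\|_2^{2/r},\ \|\xi_v\|_r^{r/2}\big\},\qquad Q(v,v'):=\int_0^TR\sum_iv_i\,Dg_i(\bar x)\,\xi_{v'}\,dt .
$$
We have $[v+v']\le4([v]+[v'])$, and $[v]\to0$ as $\|v\|_\infty\to0$. Since $\|\dot\xi_v\|_2\le C\|v\|_2$, Lemma 3.1 gives
$$
\|v\|_2\le[v]^{r/2},\qquad\|\xi_v\|_r^r\le[v]^2,\qquad\|\xi_v\|_\infty\le C[v],\qquad\|\xi_v\|_2\le C[v]^{2-r/2}. \tag{4.1}
$$
In particular
$$
|Q(v,v')|\le C[v]^{r/2}[v']^{2-r/2}. \tag{4.2}
$$

**Lemma 4.1.** *There is $\delta_0>0$ such that, whenever $\|v\|_\infty\le\delta_0$, the trajectory $x_v$ exists on $[0,T]$ and*
$$
\|x_v-\bar x-\xi_v\|_\infty\le C[v]^2, \tag{4.3}
$$
$$
\big|x_v(T)-\bar x(T)-\xi_v(T)-Q(v,v)\big|\le C\big(\|\xi_v\|_r^r+[v]^{1+r}\big). \tag{4.4}
$$

*Proof.* Let $y=x_v-\bar x$ and $e=y-\xi_v$. Choose $\delta_0\le1$ so small that $x_v$ exists, $[v]\le1$, and $|y|,|\xi_v|\le1/2$. By (H1),
$$
\dot e=Ae+\sum_iv_i\,Dg_i(\bar x)(\xi_v+e)+O\big(|\xi_v|^r+|e|^r\big).
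$$
Since $|e|^r\le|e|$, Gronwall's lemma and (4.1) give
$$
\|e\|_\infty\le C\big(\|v\|_2\|\xi_v\|_2+\|\xi_v\|_r^r\big)\le C[v]^2 .
$$
Variation of constants then gives
$$
|e(T)-Q(v,v)|\le C\big(\|v\|_2\|e\|_\infty+\|\xi_v\|_r^r+\|e\|_\infty^r\big).
$$
This implies (4.4), because $2+r/2$ and $2r$ are both at least $1+r$. ∎

The term $\|\xi_v\|_r^r$ in (4.4) can be much larger than $Q(v,v)$. To make $Q$ dominate, we use variations concentrated on short intervals.

### 4.2. Goh variations

Set $b_{ij}(t):=R(t)[g_i,g_j](\bar x(t))$. These functions are $(r-1)$-Hölder, and $b_{ji}=-b_{ij}$.

**Lemma 4.2.** *Let $i\ne j$ and $I=[t_0,t_0+\tau]\subset[0,T]$, with $0<\tau\le1$. There is $\omega\in L^\infty$ such that $\omega$ and $\xi_\omega$ vanish outside $I$, and*
$$
\xi_\omega(T)=0,\qquad \int_0^T h\cdot\omega=0,\qquad\|\omega\|_\infty\le\frac C\tau,\qquad\|\xi_\omega\|_\infty\le C,
$$
$$
|Q(\omega,\omega)-b_{ij}(t_0)|\le C\tau^{r-1},
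$$
*with $C$ independent of $I$.*

*Proof.* For $c\in\mathbb R^{n+2}$ let
$$
W(s)=\sum_{k=1}^{n+2}c_k\big((\cos2\pi ks-1)\,\mathbf e_i+(\sin2\pi ks)\,\mathbf e_j\big),\qquad \omega(t)=\frac1\tau W'\Big(\frac{t-t_0}\tau\Big)\mathbf 1_I(t).
$$
The requirements $\xi_\omega(T)=0$ and $\int h\cdot\omega=0$ are $n+1$ homogeneous linear equations for $c$. Choose a solution with $\sum_k\pi kc_k^2=1$. Then $W$ and $W'$ are bounded by a constant depending only on $n$, and
$$
\int_0^1W_i\,dW_j=1=-\int_0^1W_j\,dW_i .
$$
The bounds on $\omega$ and $\xi_\omega$ follow. After $I$, the function $\xi_\omega$ solves a homogeneous linear equation and vanishes at $T$, so it is zero there.

On $I$, since $A$ is bounded and $G$ is Lipschitz, $\xi_\omega(t)=G(t_0)W((t-t_0)/\tau)+O(\tau)$. Each $R\,Dg_k(\bar x)$ is $(r-1)$-Hölder. Hence
$$
Q(\omega,\omega)=R(t_0)\sum_{k,l}(Dg_k\,g_l)(\bar x(t_0))\int_0^1W_l\,dW_k+O(\tau^{r-1})=b_{ij}(t_0)+O(\tau^{r-1}).\qquad∎
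$$

### 4.3. Composing variations

By (H3), near $\bar x(T)$ the target coincides with $\bar x(T)+\mathcal K$, where $\mathcal K=\{z:\nu_k\cdot z\le0\text{ for all }k\}$ and the finitely many $\nu_k$ generate $\mathcal N$.

Suppose that there is no abnormal Goh multiplier. Then the convex cone
$$
\{\xi_v(T):v\in L^\infty\}+\operatorname{span}\{b_{ij}(t):i,j\le m,\ t\in[0,T]\}-\mathcal K
$$
is all of $\mathbb R^n$. Otherwise some covector $\nu\ne0$ would be nonnegative on it, and $p=-\nu R$, $\lambda=0$ would be an abnormal Goh multiplier.

Decompose each of the $2n$ vectors $\pm\mathbf e_k$ in this cone, and combine the decompositions using the positive and negative parts of the coordinates of $z$. We obtain vectors $b_l=b_{i_lj_l}(t_l)$, $l=1,\dots,N$, and continuous maps $a:\mathbb R^n\to L^\infty$, $c_l:\mathbb R^n\to[0,\infty)$, $\theta:\mathbb R^n\to\mathcal K$, such that
$$
z=\xi_{a(z)}(T)+\sum_{l=1}^Nc_l(z)b_l-\theta(z),\qquad \|a(z)\|_\infty+\sum_lc_l(z)+|\theta(z)|\le C_0|z| . \tag{4.5}
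$$

**Proposition 4.3.** *Assume (4.5). There are $\sigma_0,C>0$ with the following property. Let $0<\sigma\le\sigma_0$, $\|v\|_\infty\le\delta_0/2$, $[v]\le\sigma$, and let $\eta\in\mathbb R^n$ satisfy $|\eta|\le\sigma^2$. Then there are $v'\in L^\infty$ and $\theta\in\mathcal K$ such that*
$$
x_{v+v'}(T)=\bar x(T)+\xi_v(T)+\eta+\theta,
$$
$$
|\theta|+\Big|\int_0^T h\cdot v'\Big|\le C\sigma^2,\qquad[v']+\|v'\|_1\le C\sigma,\qquad\|v'\|_\infty\le C\sigma^{r-1},\qquad\|\xi_{v'}\|_1\le C\sigma^{3-r}. \tag{4.6}
$$
*The constants depend only on $n,m,r,T,N,C_0$, on bounds for $\bar u$ and $h$, and on the $C^r$ norms of the fields in the unit neighbourhood of the trajectory.*

*Proof.* Set
$$
\rho=M\sigma,\qquad\tau=\kappa\rho^{2-r}.
$$
We shall choose first $\kappa\in(0,1]$, then $M\ge2$, and finally $\sigma_0\le1$. Until then, $C$ is independent of $\kappa$ and $M$, and $C_\kappa$ is independent of $M$. For small $\sigma_0$ we have $\rho^r\le\sigma$ and $N\tau\le T$.

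Choose intervals $I_l\subset[0,T]$ of length $\tau$, with disjoint interiors, such that $I_l$ lies within distance $(N+1)\tau$ of $t_l$. Lemma 4.2 provides variations $\omega_l$ supported in $I_l$ with
$$
Q(\omega_l,\omega_l)=b_l+O(\tau^{r-1}),\qquad Q(\omega_l,\omega_{l'})=0\quad(l\ne l').
$$
The second identity holds because $\xi_{\omega_{l'}}$ vanishes on $I_l$. For $|z|\le\rho^2$ define
$$
\Omega=\sum_l\sqrt{c_l(z)}\,\omega_l,\qquad v'=a(z)+\Omega,\qquad \hat v=v+a(z).
$$
Then $\xi_\Omega(T)=0$, $\int h\cdot\Omega=0$, and
$$
\begin{gathered}
\|\Omega\|_\infty\le C_\kappa\rho^{r-1},\qquad\|\Omega\|_1\le C\rho,\qquad\|\Omega\|_2^2\le C_\kappa\rho^r,\\
\|\xi_\Omega\|_1\le C\rho^{3-r},\qquad\|\xi_\Omega\|_r^r\le C\rho^r\tau=C\kappa\rho^2 .
\end{gathered}\tag{4.7}
$$
Thus $[\Omega]\le C_\kappa\rho$. From $\|a(z)\|_\infty\le C\rho^2$ we get $[a(z)]\le C\rho^r\le C\sigma$, and so $[\hat v]\le C\sigma$.

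For small $\sigma_0$, Lemma 4.1 applies to $v+v'=\hat v+\Omega$. Define $\mathcal E(z)$ by
$$
x_{v+v'}(T)=\bar x(T)+\xi_v(T)+\theta(z)+z+\mathcal E(z).
$$
The map $\mathcal E$ is continuous. By (4.4) and (4.5), $|\mathcal E(z)|$ is at most a constant times the sum of the following three quantities:
$$
\begin{aligned}
&\Big|Q(\Omega,\Omega)-\sum_lc_l(z)b_l\Big|+\|\xi_\Omega\|_r^r\le C(\tau^{r-1}+\kappa)\rho^2\le C\kappa^{r-1}\rho^2,\\
&|Q(\hat v,\Omega)|+|Q(\Omega,\hat v)|+|Q(\hat v,\hat v)|+\|\xi_{\hat v}\|_r^r\le C_\kappa M^{-r/2}\rho^2,\\
&[\hat v+\Omega]^{1+r}\le C_\kappa\rho^{1+r}\le C_\kappa M^{-1}\rho^2 .
\end{aligned}
$$
The second line uses (4.1) and (4.2), and the third uses $\rho^r\le\sigma=\rho/M$.

Choose $\kappa$ small and then $M$ large, so that $|\mathcal E(z)|\le\rho^2/2$. Then $z\mapsto\eta-\mathcal E(z)$ maps the ball $|z|\le\rho^2$ into itself. By Brouwer's theorem it has a fixed point, and at this point the end-point identity holds with $\theta=\theta(z)$. The bounds (4.6) follow from (4.5) and (4.7). ∎

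### 4.4. A variational inequality

Define
$$
\mathcal J(v):=\Psi\big(\bar x(T)+\xi_v(T)\big)-\Psi(\bar x(T))+\int_0^T\Big(L(\bar x+\xi_v,\bar u)-L(\bar x,\bar u)+h\cdot v\Big)dt .
$$

**Proposition 4.4.** *Let $1<r\le3/2$, and let $(\bar u,\bar x)$ be a weak local minimizer with no abnormal Goh multiplier. If $\|v\|_\infty$ is sufficiently small and $\xi_v(T)\in\mathcal K$, then*
$$
\mathcal J(v)\ge-C\Big(\|v\|_2^2+\|\xi_v\|_r^{r^2/2}\Big). \tag{4.8}
$$

*Proof.* We may assume $v\neq0$. Apply Proposition 4.3 with $\sigma=[v]$ and $\eta=0$, and write $V=v+v'$, $x=x_V$. The vector $\xi_v(T)+\theta$ is small and lies in $\mathcal K$, so the process $(\bar u+V,x)$ is feasible. Since $\|V\|_\infty$ is small, $J(\bar u+V)\ge J(\bar u)$.

By (H2) and $\|x-\bar x\|_\infty\le C\|V\|_1$,
$$
\int_0^T\big|L(x,\bar u+V)-L(x,\bar u)-h\cdot V\big|\,dt\le C\|V\|_2^2\le C\sigma^r . \tag{4.9}
$$
By (4.3) and (4.6),
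$$
\|x-\bar x-\xi_v\|_1+|x(T)-\bar x(T)-\xi_v(T)|+\Big|\int_0^T h\cdot v'\Big|\le C\sigma^{3-r}. \tag{4.10}
$$
As $\Psi$ and $L$ are locally Lipschitz and $3-r\ge r$, we conclude that
$$
0\le J(\bar u+V)-J(\bar u)\le\mathcal J(v)+C\sigma^r .
$$
Finally, $\sigma^r=\max\{\|v\|_2^2,\|\xi_v\|_r^{r^2/2}\}$. ∎

### 4.5. Above the threshold: proof of Theorem 2.3 a)

Lowering $r$ if necessary, we may assume $\sqrt2<r\le3/2$. Suppose that there is no abnormal Goh multiplier, and let $\mathcal P=\{v\in L^\infty:\xi_v(T)\in\mathcal K\}$. For $v\in\mathcal P$, apply (4.8) to $\varepsilon v$. Since $r^2/2>1$, we obtain
$$
\liminf_{\varepsilon\downarrow0}\ \mathcal J(\varepsilon v)/\varepsilon\ge0 . \tag{4.11}
$$

Let $Z$ be the set of pairs $(\zeta_T,\zeta)\in\mathbb R^n\times L^2$ with $\zeta_T\in\partial^C\Psi(\bar x(T))$ and $\zeta(t)\in\partial_x^CL(\bar x(t),\bar u(t))$ a.e. It is nonempty, convex and weakly compact. For $(\zeta_T,\zeta)\in Z$ put
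$$
\Lambda_\zeta(v)=\zeta_T\cdot\xi_v(T)+\int_0^T(\zeta\cdot\xi_v+h\cdot v)\,dt .
$$
Fatou's lemma and measurable selection (see [10, §2.7]) give
$$
\limsup_{\varepsilon\downarrow0}\ \mathcal J(\varepsilon v)/\varepsilon\le\max_Z\Lambda_\zeta(v).
$$
So $\max_Z\Lambda_\zeta(v)\ge0$ for every $v$ in the convex cone $\mathcal P$. By the minimax theorem, a single $(\zeta_T,\zeta)\in Z$ satisfies $\Lambda_\zeta\ge0$ on all of $\mathcal P$.

The cone $\mathcal P$ is defined by the finitely many linear inequalities $\nu_k\cdot\xi_v(T)\le0$. Farkas' lemma therefore gives $\nu\in\mathcal N$ such that
$$
\Lambda_\zeta(v)+\nu\cdot\xi_v(T)=0\qquad\text{for all }v\in L^\infty .
$$
Let $p$ solve $-\dot p=pA-\zeta$ with $p(T)=-\zeta_T-\nu$. Since $\frac d{dt}(p\cdot\xi_v)=\zeta\cdot\xi_v+pGv$, the last identity becomes $\int_0^T(h-pG)\cdot v\,dt=0$ for all $v$. Hence $pG=h$ a.e., and $(p,1)$ is a normal multiplier. ∎

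### 4.6. Below the threshold: proof of Theorem 2.5

Let $\varphi$ be a test function on $[0,T]$ with $\|\dot\varphi\|_\infty$ small. The function $\chi=\xi_{\dot\varphi}-G\varphi$ solves
$$
\dot\chi=A\chi+(AG-\dot G)\varphi,\qquad\chi(0)=0 .
$$
So $\|\chi\|_\infty\le C\|\varphi\|_1$, and in particular $|\xi_{\dot\varphi}(T)|\le C\|\varphi\|_1$.

Fix a linear right inverse of $v\mapsto\xi_v(T)$ on its finite-dimensional range. It provides $a\in L^\infty$, with $\|a\|_\infty\le C\|\varphi\|_1$, such that $v=\dot\varphi+a$ satisfies $\xi_v(T)=0$. Moreover,
$$
\|v\|_\infty\le C\|\dot\varphi\|_\infty,\qquad\|v\|_2\le C\|\dot\varphi\|_2,\qquad\|\xi_v\|_r\le C\|\varphi\|_r,
$$
$$
\mathcal J(\pm v)\le\pm\int_0^T h\cdot\dot\varphi+C\|\varphi\|_r .
$$
Applying (4.8) to $\pm v$ gives $|\int h\cdot\dot\varphi|\le C\big(S_r(\varphi)+\|\varphi\|_r\big)$. Since $r^2/2\le1$ and $\|\varphi\|_r$ is small, the right side is at most $CS_r(\varphi)$. Parts a) and b) of Lemma 3.3 finish the proof. ∎

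## 5. Proofs for frames of step two

### 5.1. Proof of Theorem 2.6

For $r>1$, a frame of step two admits no abnormal Goh multiplier. Indeed $p(t)\neq0$ would annihilate a spanning set.

i) By Theorem 2.3 a), $\bar u_i=p\cdot g_i(\bar x)$, where $\dot p=-p\sum_i\bar u_iDg_i(\bar x)$. So $\bar u$ and $\dot{\bar x}$ are Lipschitz, and $\dot p$ is $(r-1)$-Hölder. It follows that $p$, $g_i(\bar x)$, $\bar u$ and $\dot{\bar x}$ are all of class $C^r$.

ii) For $r>1$ this is Theorem 2.5, since $h=\bar u$ and $1+\beta=1/(2-r)$.

For $r=1$ we follow the approach of [16]. Let $\varphi$ be a test function with $\|\dot\varphi\|_\infty$ small, and let $x$ be the trajectory of $\bar u+\dot\varphi$. The function $\chi=x-\bar x-\sum_i\varphi_ig_i(x)$ satisfies $|\dot\chi|\le C(|\chi|+|\varphi|)$. Hence $|x(T)-\bar x(T)|\le C\|\varphi\|_1$. By (2.1) and minimality,
$$
T\le\int_0^T|\bar u+\dot\varphi|\,dt+C\|\varphi\|_1^{1/2}\le T+\int_0^T\bar u\cdot\dot\varphi\,dt+\frac12\|\dot\varphi\|_2^2+C\|\varphi\|_1^{1/2}.
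$$
Use this for $\pm\varphi$ and apply Lemma 3.3 a).

iii) Fix a compact set $K$. For $\hat x,x\in K$, consider the processes on $[0,1]$ that join $\hat x$ to $x$ with constant speed $|\bar u|\le1+\max_{K\times K}d$. Their trajectories lie in one compact set. Take $L=|u|^2/2$ and $\mathfrak T=\{x\}$, so that $h=\bar u$ and $\mathcal K=\{0\}$.

The variations $a_i=\tau_0^{-1}\mathbf 1_{[1-\tau_0,1]}\mathbf e_i$ satisfy $\xi_{a_i}(1)=g_i(x)+O(\tau_0)$ uniformly. Also $b_{ij}(1)=[g_i,g_j](x)$. By compactness of $K$, for one small $\tau_0$ these vectors span $\mathbb R^n$ with uniformly bounded coefficients. So (4.5) holds with $N$ and $C_0$ independent of the process.

For small $\eta\neq0$, Proposition 4.3 with $v=0$ and $\sigma=|\eta|^{1/2}$ now gives
$$
d(\hat x,x+\eta)^2\le\|\bar u+v'\|_2^2\le\|\bar u\|_2^2+C|\eta|^{r/2}.
$$
Take the infimum over $\bar u$ and use the symmetry of $d$. ∎

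### 5.2. Proof of Theorem 2.7

**The frame.** Take $c_0\le1/2$, so that $u_0\ge3/4$. Fix a Borel representative of $u$ that satisfies the pointwise bounds everywhere and is continuous if $r>1$.

The function $\bar s(t)=\int_0^tu_0$ is bi-Lipschitz from $[0,1]$ onto an interval $[0,s_1]$. On that interval write $(a(s),b(s)):=u(\bar s^{-1}(s))$. Extend $(a,b)$ to $\mathbb R$ by its end values, and set $\Gamma(s)=\int_0^sb/a$. In coordinates $(s,y,w,z)\in\mathbb R\times\mathbb R^k\times\mathbb R\times\mathbb R$ define
$$
g_0=\partial_s+|y-\Gamma(s)|^r\partial_z,\qquad g_j=\partial_{y_j}\ \ (1\le j\le k),\qquad g_{k+1}=\partial_w+\big(y_1-\Gamma_1(s)\big)\partial_z .
$$

These fields are locally Lipschitz and pointwise independent. If $r>1$, then $u$ is $\beta$-Hölder with $\beta\ge r-1$, so they are of class $C^r$. At every differentiability point, $[g_1,g_{k+1}]=\partial_z$. Thus the frame has step two.

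Starting from the origin, the control $(u,0)$ generates the curve $t\mapsto(\bar s,\Gamma(\bar s),0,0)$, of length $1$.

**Competitors.** Let $\varepsilon\ge0$. Consider a trajectory $(s,y,w,z)$, parametrized by arc length on $[0,T]$ with $T\le2$, that joins the origin to $(s_1,\Gamma(s_1),0,-\varepsilon)$. The theorem needs only $\varepsilon=0$; positive $\varepsilon$ will be used in Subsection 5.3. Put
$$
\xi=y-\Gamma(s),\qquad\psi=\big|(\dot s,\dot y,\dot w)-(a(s),b(s),0)\big|\le2,
$$
$$
E=\|\psi\|_2^2,\qquad P=\|\xi\|_r^r,\qquad\mu=\|\xi\|_\infty .
$$
For a bounded Borel function $F$, one has $\frac d{dt}\int_0^{s(t)}F=F(s)\dot s$ a.e., whether or not $s$ is monotone. Hence $\dot\xi=\dot y-(b/a)(s)\,\dot s$, and
$$
\xi(0)=\xi(T)=0,\qquad|\dot\xi|\le2\psi,\qquad|\dot w|\le\psi,\qquad\dot s\ge\tfrac34-\psi\ge\tfrac12-\psi^2 .
$$

**Step 1: the length.** The two vectors in the definition of $\psi$ have norm one. Therefore
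$$
1-\frac{\psi^2}2=a(s)\dot s+b(s)\cdot\dot y=\frac{\dot s}{a(s)}+b(s)\cdot\dot\xi .
$$
Since $\int_0^{s_1}ds/a=1$, integration gives
$$
T-1=\frac E2+\int_0^Tb(s)\cdot\dot\xi\,dt . \tag{5.1}
$$

**Step 2: the end-point constraint.** We have $-\varepsilon=z(T)=\int_0^T(|\xi|^r\dot s+\xi_1\dot w)\,dt$. Since $\mu\le8$ and $r\ge1$, we also have $\mu^r\le C\mu^{2-r}$. By the second inequality of Lemma 3.1,
$$
\varepsilon+\frac P2\le\mu^rE+(\mu^{2-r}PE)^{1/2}\le\frac P4+C\mu^{2-r}E .
$$
The first inequality of Lemma 3.1 then gives $\mu^{2+r}\le16PE\le C\mu^{2-r}E^2$. So $\mu\le CE^{1/r}$, and
$$
\varepsilon+P\le CE^{2/r}. \tag{5.2}
$$

**Step 3: the linear term.** We claim that
$$
\Big|\int_0^Tb(s)\cdot\dot\xi\,dt\Big|\le Cc_0E, \tag{5.3}
$$
with $C$ independent of $u$ and $c_0$. If $E>T/64$, this follows from $|b|\le c_0$ and $|\dot\xi|\le4$.

Otherwise apply Lemma 3.2 to $\psi$ with $\delta=1/8$. The modified function $\tilde s$ has derivative between $1/2$ and $1$, and maps $[0,T]$ onto $[0,s_1]$. It equals $s$ outside a set of measure at most $64E$. Replacing $b(s)$ by $b(\tilde s)$ therefore changes the integral by at most $Cc_0E$.

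The map $\pi=\bar s^{-1}\circ\tilde s:[0,T]\to[0,1]$ and its inverse are $2$-Lipschitz, and $b(\tilde s)=u_\perp\circ\pi$. So $\varphi=\xi\circ\pi^{-1}$ is a test function on $[0,1]$, and
$$
\Big|\int_0^Tb(\tilde s)\cdot\dot\xi\,dt\Big|=\Big|\int_0^1u_\perp\cdot\dot\varphi\,dt\Big|\le c_0S_r(\varphi)\le Cc_0\big(E+P^{r/2}\big).
$$
By (5.2), this proves (5.3).

**Conclusion.** For small $c_0$, (5.1)–(5.3) give
$$
T-1\ge E/4\ge c\,\varepsilon^{r/2} \tag{5.4}
$$
for some $c>0$. With $\varepsilon=0$ we get $T\ge1$. Equality forces $E=0$, hence $\xi=0$, $w=0$ and $\dot s=a(s)$. The competitor is then the reference curve. ∎

### 5.3. Proof of Corollary 2.8

a) Apply Theorem 2.7 with $k=1$, $u_\perp(t)=c\,h(t-\tfrac12)$ and $u_0=(1-u_\perp^2)^{1/2}$, where $c>0$ is small. Choose $h$ on $[-\frac12,\frac12]$ as follows:

- for $r=1$, a bounded monotone function with a dense set of jumps;
- for $1<r<\sqrt2$, $h(t)=\operatorname{sgn}(t)|t|^\beta$;
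- for $r=\sqrt2$, $h(t)=\operatorname{sgn}(t)|t|^\beta/\big|\log|t|\big|$, where $\beta=1/\sqrt2$.

In each case $h\in\mathcal X_r$, by Lemma 3.3 c). In the last case this uses $(1-\beta)(2+\sqrt2)=1$.

For $r=1$ the minimizer has a corner at each jump of $h$. For $r>1$ its control is not Hölder with any exponent larger than $\beta$, and $\beta<1$. It therefore has no normal multiplier, since that would make the control Lipschitz.

b) The examples in a) show that $1/(2-r)$ is optimal.

For the exponent $r+1$, take $g_1=\partial_{x_1}+|x_1|^r\partial_{x_3}$ and $g_2=\partial_{x_2}+x_1\partial_{x_3}$. The integral curve of $g_1$ through the origin minimizes length, because $|\dot x_1|\le|u|$ along every process. It belongs to no Hölder class better than $C^{r+1}$.

For the exponent $r/2$, use the frame of Subsection 5.2 with $u_\perp=0$, whose balls are bounded. Step 3 is then unnecessary, so (5.4) holds for every $r\in(1,2)$. For small $\varepsilon>0$ it gives
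$$
d\big(0,(1,0,0,-\varepsilon)\big)\ge d\big(0,(1,0,0,0)\big)+c\,\varepsilon^{r/2}.
$$

c) The "if" part is Theorem 2.6 ii). Conversely, let $u\in\mathcal X_r$ near $t_0$, and set $u^\ell(t)=u(t_0+\ell(t-\frac12))$ on $[0,1]$. By Lemma 3.3 b),
$$
\|u^\ell-u(t_0)\|_\infty+N_r(u^\ell)\le C\ell^\beta .
$$
For small $\ell$, Theorem 2.7 applies to $u^\ell$ after an orthogonal change of the control coordinates. Undo this change on the resulting frame, and divide the frame by $\ell$. ∎

## 6. A generalization

The value $\sqrt2$ reflects the quadratic remainder of the cost in the control variable. For rougher costs the threshold moves, and it can again be found exactly.

**Theorem 6.1.** *Let $0<\alpha\le1$ and $1<r<2$. In (H2), require only that $L_u$ be locally $\alpha$-Hölder. Then (NG) holds for all weak local minimizers of all such problems if and only if*
$$
r\big(1+\alpha(r-1)\big)>2 .
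$$

*Proof.* Put $q=1+\alpha$ and $\gamma=1+\alpha(r-1)$.

Suppose that $r\gamma>2$ and that there is no abnormal Goh multiplier. Fix $v\in\mathcal P\setminus\{0\}$, and run the proof of Proposition 4.4 with $\varepsilon v$ in place of $v$. Then $\sigma\le C\varepsilon^{r/2}$. By (4.6), the left side of (4.9) is now at most
$$
C\|V\|_q^q\le C\big(\varepsilon^q+\|v'\|_1\|v'\|_\infty^\alpha\big)\le C(\varepsilon^q+\sigma^\gamma).
$$
Estimate (4.10) is unchanged, and holds for all $r\in(1,2)$. Hence
$$
\mathcal J(\varepsilon v)\ge-C\big(\varepsilon^q+\varepsilon^{r\gamma/2}+\varepsilon^{r(3-r)/2}\big).
$$
All three exponents exceed $1$. So (4.11) holds, and the rest of Subsection 4.5 produces a normal multiplier.

Suppose instead that $r\gamma\le2$. Use the dynamics and end-points of Subsection 2.1, with the present $r$ and with $L=2|u|^q-x_1$. Define $P$ and $\mu$ as there, and put $E=\|u\|_q^q$ and $q'=q/\alpha$. Apply Hölder's inequality to $P=-\int x_1u_2$, and to the derivative of $|x_1|^{1+r/q'}$. This gives
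$$
P\le\mu^{2-\gamma}E,\qquad\mu^{q'+r}\le PE^{q'-1}.
$$
Since $q'+r-2+\gamma=q'\gamma$, we obtain $\mu\le E^{1/\gamma}$ and $P\le E^{2/\gamma}$. Therefore
$$
\int_0^1x_1\,dt\le\min\big\{E^{2/(r\gamma)},E^{1/\gamma}\big\}\le E .
$$
So $\bar u=0$ is the unique minimizer. Its multipliers are those computed in Subsection 2.1: none is normal, and none satisfies (1.1). ∎

The threshold increases from $\sqrt2$ to $2$ as $\alpha$ decreases from $1$ to $0$.
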